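\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\JS}{D_{\rm JS}}
\newcommand{\PD}{\widehat{P}_{\mathbf{D}}}
\newcommand{\Qt}{\widehat{Q}_{\theta}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\VF}{V_{\rm F}(P_{\theta},\PD)}

\title{The Expectation of the Simulator-Based Jensen--Shannon Statistic by Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulator with categorical output can be tested against data by averaging the Jensen--Shannon divergence between observed and simulated frequencies. Corander, Remes, Holopainen and Koski base such a test on an expansion of this expectation, which they deduce from Voronovskaya's asymptotic formula. Here we give a short self-contained proof of their theorem. One summation by parts writes the rescaled bias of each category as the mean of a random variable that is bounded, by concavity, and convergent, by the weak law of large numbers. No Taylor remainder and no moment above the second is needed. The same identity gives an explicit remainder that is uniform in the observed data, and with it the $\chi^{2}$ limit of the test statistic.
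\end{abstract}

\section{Introduction}

Many scientific models are available only as computer programs, which produce synthetic data for a given parameter $\theta$ but do not evaluate a likelihood. These are the implicit models of \citet{diggle}. When the output is categorical, inference can be based on a discrepancy between the relative frequencies $\PD$ of $n_{o}$ observations and the relative frequencies $\Qt$ of $n$ simulated outputs.

\citet{corander} take the Jensen--Shannon divergence (JSD) as the discrepancy. Their tests and confidence sets rest on the theorem in their Section~7.1, which finds the bias of $\JS(\PD,\Qt)$ up to $o(1/n)$. We regard this as their main theorem, and it is Theorem~\ref{thm:main} below. Their proof expresses the expectation by two families of Bernstein polynomials, applies the formula of \citet{voronovskaya} to each family, and recombines the second derivatives. The algebra can be shortened by applying the formula only once per category, but the analytic work remains inside the citation. The usual proofs of Voronovskaya's formula expand the function by Taylor's theorem and control the remainder by the fourth central moment of the binomial distribution, see \citet[Ch.~10]{devore} and \citet[Section~7]{konstantopoulos}.

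The corresponding bias expansion for the Shannon entropy goes back to \citet{miller}, and was carried further by \citet{harris} with Taylor series of higher order. Its connection with Bernstein polynomials is developed in \citet{paninski} and \citet{jiao}. For the JSD, \citet{grosse} approximate the mean, variance and distribution of the empirical divergence, and \citet{stewart} studies its bias and the reduction of the bias by the jackknife.

Our proof replaces the Taylor expansion and the fourth moment by an exact identity, which is classical and is a form of the remainder formula of \citet{stancu63,stancu64}. The obstacle to using it is that the second derivatives of the JSD are unbounded near an empty cell. We remove the obstacle with the observation that the $j$-th term of a nonincreasing sequence is at most the average of the first $j$ terms.

Section~\ref{sec:jsd} fixes the notation, and Section~\ref{sec:main} contains the whole proof. The two sections after that are additions on which the proof does not depend. Section~\ref{sec:rem} bounds the remainder explicitly, and Section~\ref{sec:chi} proves the $\chi^{2}$ limit of the test statistic.

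\section{Categorical Sampling and the Jensen--Shannon Divergence}\label{sec:jsd}

In this section we describe the setting, in the notation of \citet{corander}, and write the JSD as a sum of functions of one variable.

Let ${\cal A}=\{a_{1},\ldots,a_{k}\}$ with $k\geq 2$. The observed data $\mathbf{D}$ have relative frequencies $\PD=(\hp_{1},\ldots,\hp_{k})$, some of which may be zero. The simulator has output distribution $P_{\theta}=(p_{1}(\theta),\ldots,p_{k}(\theta))$, for which we assume
\begin{equation}\label{eq:pos}
p_{i}(\theta)>0,\qquad i=1,\ldots,k.
\end{equation}
If $\xi_{i}$ counts the occurrences of $a_{i}$ among $n$ independent outputs, then $\xi_{i}\sim{\rm Bin}(n,p_{i}(\theta))$ and $\Qt=(\xi_{1}/n,\ldots,\xi_{k}/n)$. The symbol $E_{P_{\theta}}$ denotes expectation over these outputs, with $\mathbf{D}$ held fixed.

Put $h(x)=x\ln x$, with $h(0)=0$, and let $H(Q)=-\sum_{i}h(q_{i})$ be the Shannon entropy. The JSD with weight $\pi\in[0,1]$ is, see \citet{lin},
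$$
\JS(P,Q)=H(\pi P+(1-\pi)Q)-\pi H(P)-(1-\pi)H(Q).
$$
Hence
\begin{equation}\label{eq:sum}
\JS(\PD,Q)=\sum_{i=1}^{k}f_{i}(q_{i}),\qquad
f_{i}(x):=\pi h(\hp_{i})+(1-\pi)h(x)-h\bigl(\pi\hp_{i}+(1-\pi)x\bigr).
\end{equation}
Each $f_{i}$ is continuous on $[0,1]$. Since $h''(x)=1/x$, we have for $x>0$
\begin{equation}\label{eq:second}
f_{i}''(x)=(1-\pi)\left[\frac{1}{x}-\frac{1-\pi}{\pi\hp_{i}+(1-\pi)x}\right]
=\frac{\pi(1-\pi)\hp_{i}}{x\,\bigl(\pi\hp_{i}+(1-\pi)x\bigr)}.
\end{equation}
For $\pi=1$ the function $f_{i}$ vanishes, and expressions with the factor $1-\pi$ are read as zero. In every case $f_{i}''$ is nonnegative and nonincreasing, so that \emph{$f_{i}'$ is nondecreasing and concave on $(0,1]$}.

\section{Expectation of the Simulator-Based JSD Statistic}\label{sec:main}

In this section we state and prove the expansion, and then relate the proof to earlier work on Bernstein polynomials.

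\subsection{Expectation and Summation by Parts}

Define
\begin{equation}\label{eq:VF}
\VF:=(1-\pi)\sum_{i=1}^{k}p_{i}(\theta)\bigl(1-p_{i}(\theta)\bigr)
\left[\frac{1}{p_{i}(\theta)}-\frac{1-\pi}{\pi\hp_{i}+(1-\pi)p_{i}(\theta)}\right].
\end{equation}

\begin{theorem}[\citealp{corander}]\label{thm:main}
Assume Equation~\eqref{eq:pos}. For every $\pi\in[0,1]$ and every $\PD$, as $n\to+\infty$,
\begin{equation}\label{eq:main}
E_{P_{\theta}}\bigl[\JS(\PD,\Qt)\bigr]=\JS(\PD,P_{\theta})+\frac{1}{2n}\VF+o(1/n).
\end{equation}
\end{theorem}

The proof uses one lemma. For a function $g:[0,1]\to\mathbb{R}$ we write
$$
\Delta_{j}:=g\left(\frac{j}{n}\right)-g\left(\frac{j-1}{n}\right),\quad j=1,\ldots,n,\qquad \Delta_{0}:=0.
$$

\begin{lemma}\label{lem:parts}
If $\xi\sim{\rm Bin}(n,q)$, then $E[(\xi-nq)\,g(\xi/n)]=(1-q)\,E[\xi\Delta_{\xi}]$.
\end{lemma}

\begin{proof}
The probabilities $b_{j}=P(\xi=j)$ satisfy $(1-q)(j+1)b_{j+1}=q(n-j)b_{j}$ for $0\leq j\leq n$, where $b_{n+1}=0$. Equivalently,
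$$
(j-nq)\,b_{j}=(1-q)\bigl[\,jb_{j}-(j+1)b_{j+1}\bigr].
$$
Multiply by $g(j/n)$, sum over $j$, and shift the index in the last term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and write $f=f_{i}$, $q=p_{i}(\theta)$ and $\xi=\xi_{i}$. Let $g(x)$ be the slope of the chord of $f$ from $q$ to $x$, that is,
$$
f(x)-f(q)=(x-q)\,g(x),\qquad g(x):=\int_{0}^{1}f'\bigl((1-s)q+sx\bigr)\,ds,\qquad 0\leq x\leq1.
$$
The integral converges also at $x=0$, because $f$ is continuous there. Like $f'$, the function $g$ is nondecreasing and concave. On $(0,1]$ it has the continuous derivative
\begin{equation}\label{eq:gprime}
g'(x)=\int_{0}^{1}s\,f''\bigl((1-s)q+sx\bigr)\,ds,\qquad\mbox{so that}\quad g'(q)=\tfrac{1}{2}f''(q).
\end{equation}
By Lemma~\ref{lem:parts},
\begin{equation}\label{eq:exact}
n\bigl(E[f(\xi/n)]-f(q)\bigr)=(1-q)\,E[\xi\Delta_{\xi}].
\end{equation}

\emph{The variable $\xi\Delta_{\xi}$ is bounded, uniformly in $n$.} Indeed $\Delta_{1}\geq\cdots\geq\Delta_{n}\geq0$, and so
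\begin{equation}\label{eq:key}
0\leq j\Delta_{j}\leq\Delta_{1}+\cdots+\Delta_{j}\leq g(1)-g(0).
\end{equation}

\emph{It converges in probability to $qg'(q)$.} Indeed $\xi/n\to q>0$ in probability, and for $\xi\geq2$ the mean value theorem gives $\xi\Delta_{\xi}=(\xi/n)\,g'(\eta)$ with $|\eta-\xi/n|\leq1/n$.

By bounded convergence the right hand side of Equation~\eqref{eq:exact} tends to $\frac{1}{2}q(1-q)f''(q)$. Summing over $i$ and using Equations~\eqref{eq:sum}--\eqref{eq:VF}, we obtain Equation~\eqref{eq:main}.
\end{proof}

\subsection{Relation to the Remainder of Bernstein Polynomials}

The telescoping relation in the proof of Lemma~\ref{lem:parts} is the one behind de Moivre's formula for the mean absolute deviation of the binomial distribution, whose history is told by \citet{diaconis}. The lemma itself is the binomial Stein identity, see \citet{ehm}.

When $g$ is the chord slope of $f$, the number $n\Delta_{j}$ is the second divided difference of $f$ at $q$, $(j-1)/n$ and $j/n$. Equation~\eqref{eq:exact} is therefore a rewriting of Stancu's formula, which expresses the Bernstein remainder as $q(1-q)/n$ times an average of these divided differences. For functions that are smooth on the closed interval, that formula is a known route to asymptotics of Voronovskaya type, see \citet{floater}. In our case $f_{i}''$ is unbounded whenever $\hp_{i}>0$ and $0<\pi<1$. The step we add is to attach the weight $j/n$ to the divided difference, after which Equation~\eqref{eq:key} handles the singularity without any truncation.

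\begin{example}
The effect of the weight is already visible for $f=h$, where $g(x)-g(0)=x\ln(x/q)/(x-q)$. Here $n\Delta_{1}=n\ln(nq)/(nq-1)\to+\infty$, whereas $j\Delta_{j}\leq\ln(1/q)/(1-q)$ for all $j$ and $n$. The proof above gives $n(E[h(\xi/n)]-h(q))\to(1-q)/2$. Summing over the categories, we recover the formula $E_{P_{\theta}}[H(\Qt)]=H(P_{\theta})-(k-1)/(2n)+o(1/n)$ of \citet{miller}.
\end{example}

\section{A Uniform Bound for the Remainder}\label{sec:rem}

In a test of fit both sample sizes grow, so $\PD$ does not stay fixed as it does in Theorem~\ref{thm:main}. In this section we estimate Equation~\eqref{eq:exact} by Jensen's inequality and obtain a bound that does not involve $\PD$. Its order $n^{-2}$ is the one familiar from the entropy expansions of \citet{miller} and \citet{harris}. Set
$$
R_{n}:=E_{P_{\theta}}\bigl[\JS(\PD,\Qt)\bigr]-\JS(\PD,P_{\theta})-\frac{1}{2n}\VF.
$$

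\begin{theorem}\label{thm:rem}
Assume Equation~\eqref{eq:pos}. For every $n\geq1$, every $\pi\in[0,1]$ and every $\PD$,
$$
|R_{n}|\leq\frac{4(1-\pi)}{n^{2}}\sum_{i=1}^{k}\frac{1}{p_{i}(\theta)}.
$$
\end{theorem}

We first treat the translates of $h$.

\begin{lemma}\label{lem:rem}
Let $c\geq0$, $0<q<1$, $\xi\sim{\rm Bin}(n,q)$ and $X=\xi/n$. Then
$$
-\frac{1}{n^{2}q}\leq E[h(c+X)]-h(c+q)-\frac{q(1-q)}{2n(c+q)}\leq\frac{3}{n^{2}q}.
$$
\end{lemma}

\begin{proof}
The function $f(x)=h(c+x)$ has a nondecreasing concave derivative, so its chord slope $g$ is nondecreasing and concave, and Equations~\eqref{eq:gprime} and~\eqref{eq:exact} hold for it. We have
$$
g'(x)=\int_{0}^{1}\frac{s\,ds}{c+(1-s)q+sx},\qquad
G(x):=xg'(x)=\int_{0}^{1}\frac{sx\,ds}{c+(1-s)q+sx},
$$
with $G(0):=0$. The integrands show that $g'$ is convex and decreasing on $(0,+\infty)$, and that $G$ is concave and increasing on $[0,+\infty)$. Since $G(q)=q/(2(c+q))$, it suffices by Equation~\eqref{eq:exact} to prove
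\begin{equation}\label{eq:goal}
-\frac{1}{nq}\leq E[\xi\Delta_{\xi}]-G(q)\leq\frac{3}{nq}.
\end{equation}
For $j\geq1$, concavity of $g$ gives $G(j/n)\leq j\Delta_{j}$ and $(j-1)\Delta_{j}\leq G((j-1)/n)\leq G(j/n)$. Thus
\begin{equation}\label{eq:sandwich}
G(X)\leq\xi\Delta_{\xi}\leq G(X)+\Delta_{\xi},
\end{equation}
which is true also when $\xi=0$.

For the lower bound we apply Jensen's inequality to $g'$, under the law of $X$ reweighted by $X/q$. As $E[X^{2}]/q\leq q+1/n$, this gives
$$
E[G(X)]\geq q\,g'(q+1/n)\geq\frac{q}{2(c+q+1/n)}\geq G(q)-\frac{1}{nq}.
$$

For the upper bound, Jensen's inequality gives $E[G(X)]\leq G(q)$, and it remains to estimate $E[\Delta_{\xi}]$. From $(1-s)q+sx\geq2s\sqrt{(1-s)qx}$ we get $g'(x)\leq(qx)^{-1/2}$. Since $g$ is continuous on $[0,1]$, integration yields $\Delta_{j}\leq2(\sqrt{j}-\sqrt{j-1})/\sqrt{nq}$ for $j\geq1$. Hence $\Delta_{j}^{2}\leq8/(nq(j+1))$ for $0\leq j\leq n$, and
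$$
\bigl(E[\Delta_{\xi}]\bigr)^{2}\leq\frac{8}{nq}\,E\left[\frac{1}{\xi+1}\right]
=\frac{8}{nq}\cdot\frac{1-(1-q)^{n+1}}{(n+1)q}\leq\left(\frac{3}{nq}\right)^{2}.
$$
Taking expectations in Equation~\eqref{eq:sandwich} now proves Equation~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rem}]
For $\pi=1$ we have $R_{n}=0$. Otherwise put $c_{i}=\pi\hp_{i}/(1-\pi)$. By Equation~\eqref{eq:sum}, $f_{i}(x)$ differs from $(1-\pi)[h(x)-h(c_{i}+x)]$ by an affine function of $x$, which contributes no bias. Apply Lemma~\ref{lem:rem} with $q=p_{i}(\theta)$, once with $c=0$ and once with $c=c_{i}$. The two errors differ by at most $4/(n^{2}p_{i}(\theta))$. Multiplying by $1-\pi$ and summing over $i$ gives the bound.
\end{proof}

\section{The $\chi^{2}$ Limit of the JSD Test Statistic}\label{sec:chi}

For $0<\pi<1$, \citet[Section~8.1]{corander} are led by Theorem~\ref{thm:main} to approximate the Pearson statistic by
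$$
T(\theta):=\frac{2n_{o}}{\pi(1-\pi)}E_{P_{\theta}}\bigl[\JS(\PD,\Qt)\bigr]-\frac{n_{o}}{n}(k-1).
$$
In this section we turn their approximation into a limit theorem. We use Pearson's theorem, see \citet[Ch.~17]{vaart}: if $\mathbf{D}$ is an i.i.d.\ $n_{o}$-sample from $P_{\theta}$ and Equation~\eqref{eq:pos} holds, then $\sum_{i}n_{o}(\hp_{i}-p_{i}(\theta))^{2}/p_{i}(\theta)$ converges in distribution to $\chi^{2}(k-1)$, as $n_{o}\to+\infty$.

\begin{corollary}\label{cor:chi}
Assume Equation~\eqref{eq:pos} and $0<\pi<1$, and let $\mathbf{D}$ be an i.i.d.\ $n_{o}$-sample from $P_{\theta}$. If $n_{o}\to+\infty$ and $n/\sqrt{n_{o}}\to+\infty$, then $T(\theta)$ converges in distribution to $\chi^{2}(k-1)$.
\end{corollary}

\begin{proof}
Write $q_{i}=p_{i}(\theta)$ and $m_{i}=\pi\hp_{i}+(1-\pi)q_{i}$. Equations~\eqref{eq:second} and~\eqref{eq:VF}, together with $\sum_{i}(1-q_{i})=k-1$, give
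$$
T(\theta)=\frac{2n_{o}}{\pi(1-\pi)}\sum_{i=1}^{k}f_{i}(q_{i})
+\frac{n_{o}}{n}\sum_{i=1}^{k}(1-q_{i})\left(\frac{\hp_{i}}{m_{i}}-1\right)
+\frac{2n_{o}R_{n}}{\pi(1-\pi)}.
$$
The third term is $O(n_{o}/n^{2})$ by Theorem~\ref{thm:rem}. The second is $O_{P}(\sqrt{n_{o}}/n)$, because $|\hp_{i}/m_{i}-1|\leq|\hp_{i}-q_{i}|/q_{i}=O_{P}(n_{o}^{-1/2})$. Both tend to zero in probability.

With probability tending to one all $\hp_{i}$ are positive, and then $f_{i}(\hp_{i})=f_{i}'(\hp_{i})=0$. By Taylor's theorem and Equation~\eqref{eq:second} the first term then equals
$$
\sum_{i=1}^{k}\frac{n_{o}(\hp_{i}-q_{i})^{2}}{q_{i}}\cdot
\frac{q_{i}\hp_{i}}{\zeta_{i}\bigl(\pi\hp_{i}+(1-\pi)\zeta_{i}\bigr)},
$$
with $\zeta_{i}$ between $\hp_{i}$ and $q_{i}$. The second factor of each summand tends to one in probability. Pearson's theorem and Slutsky's lemma complete the proof.
\end{proof}

\section{Discussion and conclusions}

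We have proved the expectation theorem of \citet{corander} under its original assumptions, including empty observed cells and all weights $\pi\in[0,1]$. The proof consists of the identity in Equation~\eqref{eq:exact}, the bound in Equation~\eqref{eq:key}, and the weak law of large numbers. It applies unchanged to any sum $\sum_{i}f_{i}(q_{i})$ whose terms are continuous on $[0,1]$ and have continuous, nonnegative and nonincreasing second derivatives on $(0,1]$. The other results of that paper, such as the approximation of the variance, are neither used nor reproved here.

Corollary~\ref{cor:chi} shows that confidence sets obtained by inverting the test have the nominal coverage in the limit. It covers the choices $n=n_{o}$ and $n=1000n_{o}$ made in the experiments of \citet{corander}, and it also permits $n$ to be much smaller than $n_{o}$. It concerns the exact expectation under multinomial sampling. Errors from Monte Carlo averaging, from a surrogate model or from overdispersion require a separate analysis.

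\end{document}
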